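# Feature selection up to a boundary layer with the structured elastic net

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured elastic net combines an $\ell^1$ penalty with a quadratic form that encodes a graph on the features. For a fixed number of features, Slawski, zu Castell and Tutz [*Ann. Appl. Stat.* **4** (2010) 1056–1080] showed that it selects consistently only under an analog of the irrepresentable condition. We extend their theorem to a two-sided finite-sample statement, valid for any number of features, which allows the condition to fail near the true support. For signals and images sampled at arbitrary resolution, we obtain a condition that is necessary and, in strict form, sufficient for all selection errors to lie in a vanishing boundary layer. In one dimension the layer has width of order $n^{-1/(2\alpha+2m+1)}$, where $m$ measures the smoothness of the design and $\alpha$ is the order to which the coefficient function vanishes. This rate is minimax optimal. For the usual Matérn designs the condition holds automatically.

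## 1. Introduction

We work with the linear model $y=X\beta^*+\varepsilon$, where $X$ is $n\times p$ and the errors are i.i.d. with mean zero and variance $\sigma^2$. Let $A=\{j:\beta_j^*\ne0\}$ be nonempty and let $s=\operatorname{sign}\beta^*$. The lasso [Tibshirani (1996)] estimates $A$ by the support of an $\ell^1$-penalized fit. The elastic net [Zou and Hastie (2005)] adds a ridge term, so that correlated features can enter together. Slawski, zu Castell and Tutz (2010), henceforth SCT, replaced the ridge term by a positive semidefinite form $\Lambda$ describing which features are neighbors:

$$\hat\beta\in\operatorname*{argmin}_\beta\ \frac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_1+\frac\mu2\beta^\top\Lambda\beta .\tag{1}$$

Their parameters are $\lambda_1=2n\lambda$ and $\lambda_2=n\mu$. We write $\hat A$ for the support of $\hat\beta$.

The main selection result of SCT is their Theorem 3. Let $p$ be fixed, $X^\top X/n\to C\succ0$, $\lambda\to0$, $\sqrt n\lambda\to\infty$ and $\mu/(2\lambda)\to R\in(0,\infty)$. Then selection consistency requires that, for some sign vector $s_A$,

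$$\big\|C_{A^cA}C_A^{-1}(s_A+2R\Lambda_A\beta_A^*)-2R\Lambda_{A^cA}\beta_A^*\big\|_\infty\le1 .\tag{2}$$

This leaves out the case for which (1) was mainly designed: a finely sampled signal or image. There $|A|$ may far exceed $n$, the covariance is nearly singular, and the smallest active coefficient tends to zero. Moreover, (2) can fail by an arbitrarily large factor at the features adjacent to $A$. We show that such a failure can remain local, and we determine how far it spreads.

Section 2 describes the feature structures, and Section 3 gives two deterministic properties of (1). Section 4 contains the extension of the SCT theorem and its version for signals and images. Section 5 gives the optimal rate in one dimension, and Section 6 discusses what remains open. Proofs are collected in the supplement.

## 2. Structured features

### 2.1. Graphs

Two distinct features are neighbors if $\Lambda_{jk}\ne0$. The set of features within graph distance $r$ of a set $B$ is denoted by $B^r$. We put $\Lambda_{\max}=\max_j\Lambda_{jj}$.

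We call $\Lambda$ a *signed Laplacian* if $\Lambda_{jj}=\sum_{k\ne j}|\Lambda_{jk}|$ for all $j$. This is the class proposed by SCT. The *grid Laplacian with weight $w$* is given by $x^\top\Lambda x=w\sum(x_j-x_k)^2$, with the sum over the nearest-neighbor edges of $\{1,\dots,N\}^d$.

### 2.2. Sampled signals and images

Let $t_j=j/N$ for $j\in\{1,\dots,N\}^d$, let $p=N^d$, and let $\Lambda$ be the grid Laplacian with weight $N^{d+2}$. For a function $g$ put $[g]=(g(t_j))_j$. At $\beta=[g]/p$, the two penalties approximate $\int|g|$ and $\int|\nabla g|^2$. We assume the following.

**(F.1)** The rows of $X$ are independent of $\varepsilon$ and are i.i.d. copies of a centered Gaussian field observed at the $t_j$. The reproducing kernel Hilbert space $\mathcal H$ of its covariance kernel $c$ is the Sobolev space $H^m(\mathbb R^d)$, with equivalent norm, for some real $m>d/2$.

**(F.2)** $\beta^*=[b]/p$ with $b$ continuous. The set $S=\{b\ne0\}$ is a nonempty finite union of Lipschitz domains whose closures are disjoint subsets of $(0,1)^d$.

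Let $D(t)=\operatorname{dist}(t,\partial S)$ and $D_j=D(t_j)$. We measure the selection error by the width of the layer containing all wrong signs:

$$W(\hat\beta)=\max\{D_j:\operatorname{sign}\hat\beta_j\ne s_j\},\qquad \max\emptyset=0 .$$

A single false positive or false negative far from $\partial S$ makes $W$ large.

### 2.3. Why a tolerance is needed

Take $d=1$ and $c(t,t')=e^{-|t-t'|}$. Suppose that $a=\inf S$ is a grid point and that $b(t)=(t-a)_+$ near $a$. By the Markov property, the entry at $a$ of the vector in (2) equals $e^{-1/p}+2Rp$. Thus (2) fails as soon as $R>1/(2p^2)$. Dropping the quadratic penalty does not help when $p\gg n$, because the lasso almost surely selects at most $n$ features [Tibshirani (2013)].

## 3. Properties

Put $C_n=X^\top X/n$ and $Q=\mu\Lambda$. Let $C$ be positive semidefinite with $K=C+Q$ invertible. We take $C=C_n$ for a fixed design and $C=\mathrm EC_n$ under (F.1). Write $\|x\|_M^2=x^\top Mx$ and $\|x\|_*=\|x\|_{K^{-1}}$. The optimality condition for (1) says that, for some $\hat z\in\partial\|\hat\beta\|_1$,

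$$u:=Q\hat\beta+\lambda\hat z=C(\beta^*-\hat\beta)+\xi,\qquad \xi=\frac{X^\top\varepsilon}n+(C_n-C)(\beta^*-\hat\beta).\tag{3}$$

### 3.1. A stability property

The first property is the standard consequence of monotonicity of the subdifferential.

**Proposition 1.** *Suppose that $z_j^\circ\beta_j^\circ=|\beta_j^\circ|$ for all $j$ and $|z_j^\circ|\le1$ for $j\in\hat A$. Put $\mathrm{res}=C\beta^*+\xi-K\beta^\circ-\lambda z^\circ$. Then*

$$\|\hat\beta-\beta^\circ\|_K\le\|\mathrm{res}\|_*,\qquad \lambda\sum_j(1-|z_j^\circ|)|\hat\beta_j|\le\|\mathrm{res}\|_*^2 .$$

### 3.2. A growth property

Where $|u|$ stays below $\lambda$, one nonzero coefficient forces a definite amount of mass nearby. This is a discrete form of the nondegeneracy lemma for the obstacle problem [Caffarelli (1998)]. It turns the second bound of Proposition 1 into exact zeros.

**Proposition 2.** *Let $\eta>0$ and let $r\ge1$ be an integer. Suppose that $\hat\beta_j\ne0$ and that $|u_k|\le\lambda(1-\eta)$ for all $k$ in a set $U$.*

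*(a) If $\Lambda$ is a signed Laplacian and $U\supseteq\{j\}^r$, then $\sum_{k\in U}|\hat\beta_k|\ge\lambda\eta r^2/(2\mu\Lambda_{\max})$.*

*(b) If $\Lambda$ is a grid Laplacian with weight $w$, $r\le N$, and $U$ contains all features $k$ with $|k-j|_\infty\le2r$, then $\sum_{k\in U}|\hat\beta_k|\ge c_d\lambda\eta r^{d+2}/(\mu w)$. Here $c_d>0$ depends only on $d$.*

## 4. Consistency

Irrepresentable conditions were studied by Zhao and Yu (2006) and Wainwright (2009) for the lasso, and by Yuan and Lin (2007) and Jia and Yu (2010) for the elastic net. For structured quadratic penalties and growing $p$, sufficient conditions are due to Li and Li (2010) and Hebiri and van de Geer (2011). Huang et al. (2011) avoid irrepresentability by using a concave penalty. These results concern exact selection and need all active coefficients to be sufficiently large. Theorem 4 below shows that on fine grids no method achieves exact selection uniformly. Centofanti et al. (2020) prove sign consistency for a functional $L^1$ plus roughness penalty, assuming $o(n^{1/4})$ knots per axis and a well-conditioned Gram matrix.

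We begin with a fixed design. Let $G$ be $K_A^{-1}$ padded with zeros to size $p\times p$, let $R=\mu/(2\lambda)$, and put

$$\bar\beta=\beta^*-\lambda G(s+2R\Lambda\beta^*),\qquad \bar z=KG(s+2R\Lambda\beta^*)-2R\Lambda\beta^* .$$

Then $\bar z_A=s_A$, and $\bar z_{A^c}$ is the vector in (2) with $K$ in place of $C$. For $\Lambda=I$ it is the vector used by Jia and Yu. For a set $B\supseteq A$ of tolerated features, define

$$\delta_B=\min_{\beta^\circ,z^\circ}\Big\{\frac{\|\beta^\circ-\bar\beta\|_K}\lambda+\|z^\circ-\bar z\|_*\Big\}+\frac{\mathrm E(\|\xi\|_*+\|\xi\|_\infty)}\lambda .$$

Here $\beta^\circ$ vanishes off $A$ and satisfies $s_j\beta_j^\circ\ge0$. The vector $z^\circ$ has entries in $[-1,1]$ on $B\setminus A$ and equals $\bar z$ elsewhere. Violations of the irrepresentable condition inside $B$ are therefore charged only in the norm $\|\cdot\|_*$, which weakens as $\mu$ grows.

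**Theorem 1.** *Let $X$ be fixed, $C=C_n$, $\max_jC_{jj}\le1$ and $\eta>0$. Choose $r$ from any line that applies:*

$$r=\begin{cases}0,&\text{if }\mu\Lambda_{\max}\le1,\\ 1+\lceil(\mu\Lambda_{\max})^{1/2}\rceil,&\text{if }\Lambda\text{ is a signed Laplacian},\\ 1+2d\lceil(\mu w)^{1/(d+2)}\rceil,&\text{if }\Lambda\text{ is a grid Laplacian with weight }w.\end{cases}$$

*(a) If $|\bar z_j|\ge1+\eta$ for some $j\notin B^{\min(r,1)}$, then $\mathrm P(\hat A\subseteq B)\le4\delta_B/\eta$.*

*(b) If $|\bar z_j|\le1-\eta$ for all $j\notin B$, then with probability at least $1-M\delta_B/\eta$ we have $\hat A\subseteq B^r$, and $\operatorname{sign}\hat\beta_j=s_j$ whenever $s_j\bar\beta_j>\lambda\eta\sqrt{(K^{-1})_{jj}}$.*

*The constant $M$ is absolute in the first two cases and depends only on $d$ in the third.*

This contains Theorem 3 of SCT. In their setting, after rescaling $X$, we may take $B=A$ and $r=0$. Then $\bar\beta\to\beta^*$ and $\delta_A=O(1/(\sqrt n\lambda))\to0$. If (2) fails for the true signs, the probability of correct selection tends to zero. If (2) holds strictly, it tends to one.

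On the grid of Section 2.2, the third radius corresponds to a length of order $\mu^{1/(d+2)}+1/N$, which does not grow with the resolution. This suggests a criterion in which the grid does not appear. Define

$$\psi_R=\operatorname{argmin}\{\|g\|_{\mathcal H}:\ g=\operatorname{sign}b-2R\nabla^2b\ \text{ on }S\}.$$

For $R>0$ we assume $b\in H^{m+2}$. The function $\psi_0$ depends only on $S$ and the signs. Since $C_{A^cA}C_A^{-1}$ performs minimal-norm interpolation, $\psi_R$ is the continuous counterpart of the vector in (2). Minimal-norm certificates play a similar role for spikes [Duval and Peyré (2015)] and for total variation denoising [Chambolle et al. (2017)].

**Theorem 2.** *Assume (F.1), (F.2) and $b\in H^{m+2}$. Let $\mu=2R\lambda$ with $R>0$ fixed, $\lambda\to0$ and $n\lambda^{2+d/(2m+2)}\to\infty$. Let $N\to\infty$ at any rate.*

*(a) If $|\psi_R|<1$ on $[0,1]^d\setminus\bar S$, then $W(\hat\beta)\to0$ in probability.*

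*(b) If $|\psi_R|>1$ somewhere on $[0,1]^d\setminus\bar S$, then $\lim_{\epsilon\downarrow0}\limsup_n\mathrm P(W(\hat\beta)\le\epsilon)=0$.*

Neither $p$ nor $|A|$ is bounded in terms of $n$.

## 5. One-dimensional signal regression

Support estimation in the functional linear model has been studied by Hall and Hooker (2016) and Lin et al. (2017), using truncation and a concave penalty, respectively. Goldenshluger, Tsybakov and Zeevi (2006) found minimax rates for the related problem of locating a change-point in a convolution model, with a purpose-built estimator. We show that the single convex program (1) attains the optimal rate, with no thresholding or reweighting. Let $d=1$.

**(F.3)** $c(t,t')=\int e^{i\omega(t-t')}f(\omega)\,d\omega$ is smooth off the diagonal. The density $f$ is continuously differentiable, $f\asymp(1+\omega^2)^{-m}$, and $\omega f'(\omega)/f(\omega)$ is bounded above.

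This covers every Matérn density $f\propto(\kappa^2+\omega^2)^{-m}$. Fix $\frac12<\alpha<m+\frac32$, a range that always contains $1$ and $2$. Let $\mathcal B(\alpha,L)$ consist of the functions $b$ as in (F.2) with the following properties, where $\mathcal F$ denotes the Fourier transform.

- **(B.1)** All components of $S$ and of $[0,1]\setminus S$ have length at least $1/L$.
- **(B.2)** $D^\alpha/L\le|b|\le LD^\alpha$ on $S$.
- **(B.3)** $\int_{|\omega|>\Omega}|\mathcal Fb|^2\le L\Omega^{-2\alpha-1}$ for all $\Omega\ge1$.
- **(B.4)** $|\psi_0|\le1-D^m/L$ on $[0,1]\setminus S$.

Condition (B.3) is the local smoothness of $t_+^\alpha$. Condition (B.4) is the irrepresentable condition with a margin.

**Theorem 3.** *Assume (F.1)–(F.3). Put*

$$h=n^{-1/(2\alpha+2m+1)},\qquad\lambda=h^{\alpha+m},\qquad\mu=h^{2m+2},$$

*and let $p\ge1/h$ be arbitrary.*

*(a) We have*

$$\lim_{M\to\infty}\limsup_n\sup_{b\in\mathcal B(\alpha,L)}\mathrm P_b\big(W(\hat\beta)>Mh\big)=0 .$$

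*(b) If $b$ satisfies (B.1)–(B.3) and $\max_{[0,1]}|\psi_0|>1$, then the conclusion of Theorem 2(b) holds.*

There is no logarithmic factor in $n$ or $p$, and the rate cannot be improved.

**Theorem 4.** *Assume (F.1)–(F.3) with Gaussian errors and $\sigma>0$. Suppose that some support and signs satisfy (B.1) and (B.4) for some constant. Then, for all sufficiently large $L$, if $ph\to\infty$ and $\epsilon_n\to0$,*

$$\liminf_n\ \inf_{\check\beta}\sup_{b\in\mathcal B(\alpha,L)}\mathrm P_b\big(W(\check\beta)>\epsilon_nh\big)\ge\tfrac12 ,$$

*where the infimum is over all estimators.*

SCT note that (2) cannot be verified because it involves $\beta_A^*$. For the Ornstein–Uhlenbeck process, and for Matérn processes of smoothness $3/2,5/2,\dots$, nothing needs to be verified.

**Proposition 3.** *Let $f\propto(\kappa^2+\omega^2)^{-m}$ with $m$ an integer. For every support satisfying (B.1) and every choice of signs, (B.4) holds with a constant depending only on $L$, $m$ and $\kappa$.*

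For these designs, Theorem 3(a) therefore needs only (B.1)–(B.3). In the example of Section 2.3 it gives $W=O_P(n^{-1/5})$, however badly (2) fails.

For other designs, case (b) does occur. Take $c(t,t')=e^{-(t-t')^2}+\gamma e^{-|t-t'|}$ with $\gamma>0$, so that $m=1$. As $\gamma\to0$, the minimal-norm interpolant of the values $-1$ at $0.4$ and $1$ at $0.6$ tends, at $t=1$, to $(e^{-0.16}-e^{-0.36})/(1-e^{-0.04})>3$. For fixed small $\gamma$, the function $\psi_0$ converges to that interpolant as two intervals of opposite sign shrink to these points.

## 6. Discussion

Condition (2) treats an error next to the support in the same way as an error far from it. Separating the two gives a criterion that survives refinement of the grid. It also shows that the widening of the support, which SCT observed in their simulations, is of the smallest possible order under suitable tuning.

Several questions remain. We treat only squared loss, and we do not decide the case in which $|\psi_R|$ touches one outside $\bar S$ without exceeding it. The negative statements apply to the stated tunings. The optimal rate is proved for $d=1$, excludes jumps of $b$, and uses tuning that depends on $\alpha$ and $m$.

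## Supplement: proofs

We repeatedly use $\|Cx\|_*\le\|x\|_C$, $\|Qx\|_*\le\|x\|_Q$ and $\|Gx\|_K\le\|x\|_*$. Also, $GKx=x$ when $x$ is supported on $A$. The unit vectors are denoted by $e_j$.

### A.1. Proofs of Propositions 1 and 2

By (3), $\mathrm{res}=K(\hat\beta-\beta^\circ)+\lambda(\hat z-z^\circ)$. Take the inner product with $\hat\beta-\beta^\circ$ and use

$$(\hat z_j-z_j^\circ)(\hat\beta_j-\beta_j^\circ)\ge(1-|z_j^\circ|)|\hat\beta_j|\ge0 .$$

The Cauchy–Schwarz inequality then gives Proposition 1.

For Proposition 2 put $F_k=|\hat\beta_k|$. If $k\in U$ and $F_k>0$, multiplying $(Q\hat\beta)_k=u_k-\lambda\hat z_k$ by $\operatorname{sign}\hat\beta_k$ gives

$$\sum_{l\ne k}|\Lambda_{kl}|(F_l-F_k)\ge\lambda\eta/\mu .\tag{4}$$

Hence some neighbor has $F_l\ge F_k+\lambda\eta/(\mu\Lambda_{\max})$. Taking $r$ such steps from $j$ and summing proves (a).

For (b), recall that simple random walk started at the center of the Euclidean lattice ball of integer radius $i$ exits at any given point with probability $O(i^{1-d})$ [Lawler (1991), Lemma 1.7.4]. Apply optional stopping, multiply by $i^{d-1}$ and sum over $i\le r$. This shows that a nonnegative function $F$, subharmonic on the box of radius $r$ about $k$, satisfies

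$$F_k\le M_d\,r^{-d}\sum_{|l-k|_\infty\le r}F_l .\tag{5}$$

Extend $F=|\hat\beta|$ to $\mathbb Z^d$ by even reflections in the planes half a step outside the grid. Put $\gamma=\lambda\eta/(\mu w)$. On the box of radius $2r$ about $j$, the lattice Laplacian of $F$ is nonnegative. By (4), it is at least $\gamma$ where $F>0$.

The maximum of $F_k-\gamma|k-j|^2/(4d)$ over $|k-j|_\infty\le r$ is positive. At a maximizer $F_k>0$, so this function has a positive Laplacian there. The maximizer therefore lies on the boundary of the box, and $F_k\ge\gamma r^2/(4d)$. Now apply (5). Each feature has at most $5^d$ images in the larger box, and (b) follows. ∎

### A.2. Proof of Theorem 1

Take minimizers $\beta^\circ,z^\circ$ in the definition of $\delta_B$. Let $\Theta$ be the same expression without the expectation, so that $\mathrm E\Theta=\delta_B$. Since $K\bar\beta+\lambda\bar z=C\beta^*$,

$$\|\mathrm{res}\|_*\le\lambda\Theta,\qquad\lambda(\hat z-\bar z)=\xi-K(\hat\beta-\bar\beta).$$

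Proposition 1 applies in (a) on the event $\hat A\subseteq B$, and it always applies in (b). It gives $\|\hat\beta-\bar\beta\|_K\le2\lambda\Theta$.

If $r=0$, then $K_{jj}\le2$, so $|\hat z_j-\bar z_j|\le4\Theta$ for all $j$. The same bound holds if $\hat A\subseteq B$ and $j\notin B^1$, because then $(Q(\hat\beta-\bar\beta))_j=0$. Thus in (a) the event $\hat A\subseteq B$ forces $\Theta\ge\eta/4$, and Markov's inequality applies.

For (b), suppose that $\Theta<\eta/M$ with $M\ge6$. The claim on signs follows from $|\hat\beta_j-\bar\beta_j|\le2\lambda\Theta\sqrt{(K^{-1})_{jj}}$. If $r=0$, then $|\hat z_j|<1$ off $B$, so $\hat A\subseteq B$. Otherwise, for $k\notin B^1$,

$$|u_k|=|\lambda\bar z_k-(C(\hat\beta-\bar\beta))_k+\xi_k|\le\lambda(1-\eta/2).$$

If $\hat\beta_j\ne0$ for some $j\notin B^r$, apply Proposition 2 with the ceiling in the definition of $r$ as radius. (On the grid this radius is at most $N$, since otherwise $B^r$ contains every feature.) We get $\sum_{k\notin B}|\hat\beta_k|\ge c'\lambda\eta$, with $c'=1/4$ or $c'=c_d/2$. Proposition 1 bounds the same sum by $\lambda\Theta^2/\eta$. This is a contradiction when $M^2>1/c'$. Markov's inequality completes the proof. ∎

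### A.3. Preliminaries for random designs

From now on, constants in $\lesssim$ do not depend on $n$ or $p$. In A.5–A.6, all constants and $O_P$ bounds are also uniform over $\mathcal B(\alpha,L)$. We take $n$ large and define $h$ by $\mu=h^{2m+2}$.

For $\rho\in H^{-m}$ put $c\rho=\int c(\cdot,t)\rho(dt)$ and $\|\rho\|_C=\|c\rho\|_{\mathcal H}$. This agrees with the earlier notation when a vector $x$ is identified with $\sum x_j\delta_{t_j}$. By (F.1),

$$\|\rho\|_C^2\asymp\int|\mathcal F\rho|^2(1+|\omega|^2)^{-m}d\omega,\qquad|\langle[g],x\rangle|\le\|g\|_{\mathcal H}\|x\|_C .\tag{6}$$

In particular $\|[g]\|_*\le\|g\|_{\mathcal H}$. Also $\|\delta_t-\delta_{t'}\|_C\lesssim|t-t'|^\theta$, where $\theta=\frac12\min(1,m-d/2)$.

Fix a smooth, compactly supported $\varsigma$ with $|\varsigma|\le1$ that is locally constant near $\bar S$ and equals $\operatorname{sign}b$ on $S$. Let $\mathcal H_S$ be the closure of $\{c\nu:\nu\in C_c^\infty(S)\}$. Its orthogonal complement consists of the functions vanishing on $S$. Hence $\psi_R$ is the projection of $\varsigma-2R\nabla^2b$ onto $\mathcal H_S$.

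**Lemma 1.** *We have $\|x\|_1\lesssim h^{-m}\|x\|_K$ and $\operatorname{tr}(CK^{-1})\lesssim h^{-d}$. If $d=1$, then*

$$p|x_j-x_k|\le|t_j-t_k|^{1/2}h^{-m-1}\|x\|_K,\qquad p\|x\|_\infty\lesssim h^{-m-1/2}\|x\|_K .$$

*Proof.* Let $\phi\ge0$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. Put $(Px)_j=\sum_k\phi((t_k-t_j)/h)x_k/n_j$, where $n_j\asymp\max(1,(Nh)^d)$ normalizes the weights.

Telescoping along lattice paths gives $\|x-Px\|_1\lesssim Nh\sum_{\rm edges}|x_j-x_k|\lesssim h\|x\|_\Lambda$. Also $\|Px\|_1=\langle[g],x\rangle$ for $g=\sum_j\pm\phi((\cdot-t_j)/h)/n_j$. The derivatives of $g$ of order $i$ are $O(h^{-i})$, so $\|g\|_{\mathcal H}\lesssim h^{-m}$. This proves the first bound.

That bound, together with (6) applied to a smooth cutoff of $e^{i\omega\cdot}$, gives $\|[e^{i\omega\cdot}]\|_*\lesssim\min(h^{-m},(1+|\omega|)^m)$. Therefore

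$$\operatorname{tr}(CK^{-1})\lesssim\int\min\big(1,(h|\omega|)^{-2m}\big)d\omega\lesssim h^{-d}.$$

For $d=1$, the increment bound is the Cauchy–Schwarz inequality, and it controls $p|x_j-(Px)_j|$. Finally, $p|(Px)_j|\lesssim(p/n_j)h^{1/2-m}\|x\|_C$ by (6). ∎

Write $\xi=\xi^0+\zeta$ for the two terms in (3). Conditioning on $\varepsilon$ shows that $\xi^0$ has the law of $(\|\varepsilon\|/n)Z$, with $Z\sim N(0,C)$ independent of $\varepsilon$. Call a deterministic set $\mathcal T$ of vectors *small* if $\sup_{\mathcal T}\|v\|_C\lesssim1$ and $\mathrm E\sup_{\mathcal T}|\langle v,Z\rangle|\lesssim h^{-d/2}$.

**Lemma 2.** *Suppose that $\lambda,h\to0$, $nh^d\lambda^2\gtrsim1$ and $\|Q\beta^*\|_*\lesssim\lambda$. Then*

$$\|\hat\beta-\beta^*\|_K=O_P(\lambda),\qquad\|\xi\|_*=O_P\big((nh^d)^{-1/2}\big),\qquad\|\xi\|_\infty=o_P(\lambda).$$

*Moreover, $\sup_{\mathcal T}|\langle v,\zeta\rangle|=O_P(\lambda(nh^d)^{-1/2})$ for every small $\mathcal T$.*

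*Proof.* The unit ball of $\|\cdot\|_K$ is small by Lemma 1. Dudley's entropy bound gives $\mathrm E\|Z\|_\infty\lesssim1$, so $\{e_j\}$ is small. Add both sets to $\mathcal T$.

We use Theorem 4 of Koltchinskii and Lounici (2017) for the norm $\sup_{\mathcal T}|\langle v,\cdot\rangle|$. With $a_1=\sup_{\mathcal T}\|v\|_C$ and $a_2=\mathrm E\sup_{\mathcal T}|\langle v,Z\rangle|$, it states that

$$\mathrm E\sup_{v,v'\in\mathcal T}|v^\top(C_n-C)v'|\lesssim a_1a_2/\sqrt n+a_2^2/n .$$

The right side is $O((nh^d)^{-1/2})$. So $C_n+Q\succeq K/2$ with probability tending to one.

Apply Proposition 1 with $C_n$ in place of $C$, with $\beta^\circ=\beta^*$ and $z^\circ=[\varsigma]$. The residual is $\xi^0-Q\beta^*-\lambda[\varsigma]$, whose norm is $O_P(\lambda)$. This proves the first bound. The display then bounds $\zeta$, and the remaining claims follow. ∎

### A.4. Proof of Theorem 2

We have $\Lambda\beta^*=-[\nabla_N^2b]$, where $\nabla_N^2$ is the finite-difference Laplacian. By dominated convergence on the Fourier side, $\nabla_N^2b\to\nabla^2b$ in $\mathcal H$. So Lemma 2 applies, and $\|\xi\|_*=o_P(\lambda)$. For $g\in C_c^\infty(S)$, the Riemann sums $c([g]/p)$ converge to $cg$ in $\mathcal H$.

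*(a)* Given $\gamma>0$, choose $g\in C_c^\infty(S)$ with $\|cg-\psi_R\|_{\mathcal H}\le\gamma$. Put

$$\nu=[g]/p,\qquad\beta^\circ=\beta^*-\lambda\nu,\qquad z^\circ=[\psi_R+2R\nabla^2b].$$

For large $n$ we have $\operatorname{sign}\beta^\circ=s$. The continuous function $\nabla^2b$ vanishes off $S$, so $z^\circ\in\partial\|\beta^\circ\|_1$. The residual is

$$\xi+\lambda(C\nu-[\psi_R])+\lambda Q\nu+\mu[\nabla_N^2b-\nabla^2b],$$

and its norm is at most $\lambda(\gamma+o_P(1))$. As $\gamma$ is arbitrary, Proposition 1 and (3) give

$$\|u/\lambda-[\psi_R]\|_\infty=o_P(1),\qquad\sum_j(1-|z_j^\circ|)|\hat\beta_j|=o_P(\lambda).\tag{7}$$

Fix a small $\epsilon>0$. On the compact set $\{t\in[0,1]^d\setminus S:D(t)\ge\epsilon/2\}$ we have $|\psi_R|\le1-2\eta$ for some $\eta>0$. With probability tending to one, $|u_k|\le\lambda(1-\eta)$ there. If some $j\notin A$ with $D_j\ge\epsilon$ is selected, Proposition 2(b) with $r=\lfloor\epsilon N/(4d)\rfloor$ gives mass $\gtrsim\eta\epsilon^{d+2}/R$ on that set. By (7), this has probability tending to zero.

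Next, $\Gamma:=\|\Lambda(\hat\beta-\beta^*)\|_\infty=O_P(1)$, because $\Lambda\hat\beta=(u-\lambda\hat z)/\mu$. For $j\in A$, the function $k\mapsto p|\hat\beta_k-\beta_k^*|+\Gamma|t_k-t_j|^2$ is subharmonic in the interior of the grid. By (5), for small $\epsilon$,

$$\max_{j\in A}|p\hat\beta_j-b(t_j)|\lesssim\epsilon^{-d}\|\hat\beta-\beta^*\|_1+\Gamma\epsilon^2 .$$

Lemmas 1 and 2 give $\|\hat\beta-\beta^*\|_1=O_P(\lambda h^{-m})=o_P(1)$. So the maximum tends to zero in probability. Since $|b|$ is bounded below on compact subsets of $S$, (a) follows.

*(b)* This argument uses only Lemma 2, $N\to\infty$ and $\mu/\lambda\to2R\ge0$. Let $t_0\notin\bar S$ satisfy $|\psi_R(t_0)|>1$, and let $t_{j_0}$ be a nearest grid point.

A function in $H^m$ that vanishes on $S$ is an $H^m$-limit of functions in $C_c^\infty(\mathbb R^d\setminus\bar S)$ [McLean (2000), Theorem 3.29]. Decompose $c(\cdot,t_0)$ along $\mathcal H_S$ and its complement. Given $\gamma>0$, approximate the two parts within $\gamma$ by $cg$ and $g_1$, where $g\in C_c^\infty(S)$ and $g_1\in C_c^\infty(\mathbb R^d\setminus\bar S)$. Since $\psi_R\in\mathcal H_S$, we have $\int g\psi_R=\psi_R(t_0)+O(\gamma)$.

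Put $q=[g]/p$. Choose $\epsilon$ so that $D>2\epsilon$ at $t_0$ and on both supports. On the event $\{W\le\epsilon\}$, we have $|u_{j_0}|\le\lambda$ and $\langle[g_1],\beta^*-\hat\beta\rangle=0$. On the same event,

$$\langle q,u\rangle/\lambda=\langle q,s\rangle+(\mu/\lambda)\langle\Lambda q,\hat\beta\rangle=\int g\psi_R+o_P(1),$$

because $|\langle\Lambda q,\hat\beta-\beta^*\rangle|\le\|\nabla_N^2g\|_{\mathcal H}\|\hat\beta-\beta^*\|_C$. By (3) and (6),

$$|u_{j_0}-\langle q,u\rangle|\le(2\gamma+o(1))\|\hat\beta-\beta^*\|_C+o_P(\lambda).$$

So the event implies $|\psi_R(t_0)|-1\lesssim\gamma(1+\|\hat\beta-\beta^*\|_C/\lambda)+o_P(1)$, with a constant independent of $\gamma$. The ratio is bounded in probability. Letting $\gamma\to0$ proves (b). ∎

### A.5. Two approximation lemmas

Let $d=1$ and $\psi=\psi_0$. Put

$$\tau=n^{-1/2}=h^{\alpha+m+1/2}=\lambda h^{1/2},$$

and fix an integer $k_0>2m+2$. Note that $\|[g]/p\|_\Lambda\le\|g'\|_2$. Neither lemma uses (B.4).

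**Lemma 3.** *(a) $\|Q\beta^*\|_*\lesssim\tau$.*

*(b) There is a vector $\nu$ supported on $A$ with $\|\psi-c\nu\|_{\mathcal H}+\|\nu\|_Q\lesssim h^{1/2}$ and $p\|\nu\|_\infty\lesssim h^{-m}$.*

*Proof.* (a) Convolve $b$ with a smooth, compactly supported kernel of bandwidth $h$ and order $k_0$, and call the result $b_h$. Summing (B.3) over dyadic frequency bands gives

$$\|(b-b_h)'\|_2\lesssim h^{\alpha-1/2},\qquad\|b_h\|_{H^{m+2}}\lesssim h^{\alpha-m-3/2}.$$

These use $\alpha>1/2$ and $\alpha<m+3/2$, respectively. Since $b_h$ vanishes near $0$ and $1$,

$$\|Q\beta^*\|_*\le h^{m+1}\|(b-b_h)'\|_2+\mu\|\nabla_N^2b_h\|_{\mathcal H}\lesssim\tau .$$

(b) We obtain regularity by comparing a minimizer with its inward deformations, an idea of Savaré (1998). Write $\psi=c\rho$, with $\rho$ in the closure $\mathcal M$ of $C_c^\infty(S)$ in $H^{-m}$. By the projection property,

$$\|\rho'-\rho\|_C^2=\|\rho'\|_C^2-\|\rho\|_C^2\quad\text{if }\rho'\in\mathcal M\text{ and }\langle\rho',\varsigma\rangle=\langle\rho,\varsigma\rangle .\tag{8}$$

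Smooth cutoffs split $\rho$ into pieces $\rho_i$ of bounded norm, one on each component of $\bar S$. For $0<\epsilon\le1/2$, push each piece forward by the contraction of ratio $1-\epsilon$ about the midpoint of its component. Call the sum $\rho^\epsilon$. It is supported in $S$ at distance at least $\epsilon/(2L)$ from $\partial S$. By (F.3), a contracted piece has squared norm

$$(1-\epsilon)^{-1}\int|\mathcal F\rho_i(\omega)|^2f\Big(\frac\omega{1-\epsilon}\Big)d\omega\le\|\rho_i\|_C^2+O(\epsilon).$$

The cross terms change by $O(\epsilon)$, because $c$ is smooth off the diagonal. Translation preserves the norm, and $\varsigma$ is locally constant near $\bar S$. So (8) yields

$$\|\rho^\epsilon(\cdot-t)-\rho\|_C^2\lesssim\epsilon\qquad\text{for }|t|\le\epsilon/(4L).\tag{9}$$

The triangle inequality now gives $\|\rho(\cdot-t)-\rho\|_C^2\lesssim|t|$. Averaging over $|t|\le2/\Omega$, we get

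$$\int_{|\omega|>\Omega}|\mathcal F\rho|^2f\lesssim1/\Omega .\tag{10}$$

Take $\epsilon=4L(k_0+1)h$. Let $\phi$ be a smooth probability density on $[-1,1]$. Let $\mathsf B$ be the density of a sum of $k_0$ independent uniform variables on $[-\frac1{2p},\frac1{2p}]$. Put

$$\nu_1=\rho^\epsilon*h^{-1}\phi(\cdot/h),\qquad\nu_2=\nu_1*\mathsf B,\qquad\nu=[\nu_2]/p .$$

The function $\nu_2$ is an average of the translates in (9). Hence it is supported in $S$ and $\|\nu_2-\rho\|_C^2\lesssim h$. From (9), (10) and a dyadic sum, $\|\nu_1\|_{H^i}^2\lesssim h^{1-2m-2i}$ for $i=0,1$. The same holds for $\nu_2$. This gives $\|\nu\|_Q\lesssim h^{1/2}$ and $\|\nu_2\|_\infty^2\le\|\nu_2\|_2\|\nu_2'\|_2\lesssim h^{-2m}$.

It remains to bound the sampling error. By Poisson summation, $\mathcal F\nu(\omega)=\sum_l\mathcal F\nu_1(\omega_l)\mathcal F\mathsf B(\omega_l)$, where $\omega_l=\omega+2\pi pl$. For $|\omega|\le\pi p$,

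$$\sum_{l\ne0}|\mathcal F\mathsf B(\omega_l)|^2\lesssim(|\omega|/p)^{2m},\qquad\sum_{l\ne0}f(\omega_l)\lesssim p^{-2m}.$$

Use Cauchy–Schwarz and the first bound on $|\omega|\le\pi p$. On the complement, use also the periodicity of $\mathcal F\nu$ and the second bound. The result is $\|\nu-\nu_2\|_C^2\lesssim p^{-2m}\|\nu_1\|_2^2\lesssim h$. ∎

The next lemma predicts a feature near $\partial S$ from active features by polynomial extrapolation.

**Lemma 4.** *There is a constant $M_0\ge2$ with the following property. Let $a\in\partial S$, $M_0/p\le\ell\le1/(4L)$ and $|t_j-a|\le\ell$. There is a smooth $g$, supported in $S\cap\{\ell\le|t-a|\le2\ell\}$, with $|g^{(i)}|\lesssim\ell^{-1-i}$ for $i\le k_0$, such that $q_{j,\ell}=[g]/p$ satisfies*

$$\|e_j-q_{j,\ell}\|_C\lesssim\ell^{m-1/2},\qquad\|q_{j,\ell}\|_\Lambda\lesssim\ell^{-3/2}.$$

*For differences between two such indices $j,j'$, both bounds gain the factor $(|t_j-t_{j'}|/\ell)^\theta$.*

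*Proof.* By symmetry, suppose that $S$ lies to the right of $a$. Put $x_i=(t_i-a)/\ell$ and $P(x)=(1,x,\dots,x^{k_0-1})^\top$. Fix a nonzero $\phi\ge0$ in $C_c^\infty(1,2)$. The matrix

$$\Gamma=(p\ell)^{-1}\sum_i\phi(x_i)P(x_i)P(x_i)^\top$$

is a Riemann sum for a fixed positive definite matrix. It has a bounded inverse if $M_0$ is large. Define

$$g(a+\ell x)=\ell^{-1}\phi(x)P(x)^\top\Gamma^{-1}P(x_j).$$

The derivative bounds and both bounds in $\|\cdot\|_\Lambda$ follow directly.

The measure $e_j-q_{j,\ell}$ has bounded total variation and annihilates polynomials of degree below $k_0$. Its Fourier transform is therefore $O(\min(1,|\ell\omega|^{k_0}))$, and (6) gives the first bound. For a difference, the transform is also $O(|x_j-x_{j'}|(1+|\ell\omega|))$. Take the geometric mean of these estimates with weights $1-\theta$ and $\theta$, and apply (6) again. ∎

### A.6. Proof of Theorem 3

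We have $nh\lambda^2=1$, so Lemma 2 applies by Lemma 3(a). Since $\mu/\lambda\to0$, part (b) follows from the argument in A.4(b).

For (a) we start from the primal-dual witness of Wainwright (2009):

$$\tilde\beta=G(C\beta^*+\xi-\lambda s),\qquad\tilde u=C(\beta^*-\tilde\beta)+\xi,\qquad\lambda\tilde z=\tilde u-Q\tilde\beta .$$

It satisfies $\tilde z_A=s_A$ and

$$K(\hat\beta-\tilde\beta)=\lambda(\tilde z-\hat z).\tag{11}$$

The witness need not be feasible. We show that it is feasible outside a layer and repair it inside.

**Step 1: pointwise bounds.** Let $\ell_j$ be the smallest of $M_0h,2M_0h,4M_0h,\dots$ that is at least $D_j$. Put $q_j=q_{j,\ell_j}$, using a nearest boundary point, if $\ell_j\le1/(4L)$. Otherwise put $q_j=0$. A *block* consists of the indices with the same $\ell_j$ and the same boundary point. There are boundedly many blocks at each scale.

Let $g_j=GCe_j$. Since $g_j-q_j=G(C(e_j-q_j)-Qq_j)$, Lemma 4 gives

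$$\|e_j-q_j\|_C+\|q_j\|_Q+\|g_j-q_j\|_K\lesssim\ell_j^{m-1/2}.\tag{12}$$

Differences within a block gain the factor $(|t_j-t_{j'}|/\ell_j)^\theta$. For blocks with $q_j=0$, both statements follow from (6).

Consider the vectors $v_j=\ell_j^{1/2-m}(e_j-g_j)$ and $v_j'=h^{m+1/2}pGe_j$. By (12) and Lemma 1, their $C$-norms are bounded, and their increments within a block are $O((|t_j-t_{j'}|/h)^\theta)$. On a block of scale $\ell$, Dudley's bound gives

$$\mathrm E\max_j\big(|\langle v_j,Z\rangle|+|\langle v_j',Z\rangle|\big)\lesssim\sqrt{\log(2\ell/h)}.$$

Multiply by $(h/\ell)^{1/4}$ and sum over blocks. The sum is bounded. In particular these vectors form a small set, so their inner products with $\zeta$ are uniformly $O_P(\lambda^2)=o_P(\tau)$. Therefore

$$\max_j\ (h/\ell_j)^{1/4}\big(|\langle v_j,\xi\rangle|+|\langle v_j',\xi\rangle|\big)=O_P(\tau).\tag{13}$$

With $\nu$ from Lemma 3,

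$$\tilde\beta-\beta^*=G\xi-\lambda\nu-G\big(Q\beta^*+\lambda([\psi]-K\nu)\big).$$

The last term has $K$-norm $O(\tau)$, and Lemma 1 converts this into a pointwise bound.

For $x$ supported on $A$ we have $\langle e_j-g_j,Cx\rangle=\langle g_j,Qx\rangle$. Hence

$$\begin{aligned}\tilde u_j-\lambda\psi(t_j)&=\langle e_j-g_j,\ C\beta^*+\xi-\lambda[\psi]\rangle\\&=\langle e_j-g_j,\ \xi-\lambda([\psi]-C\nu)\rangle-\lambda\langle g_j,Q\nu\rangle+\langle g_j-q_j,Q\beta^*\rangle+\langle Qq_j,\beta^*\rangle .\end{aligned}$$

By Lemma 4 and (B.2), the last term is

$$O(\mu\ell_j^{\alpha-2})=O\big(\tau\ell_j^{m-1/2}(h/\ell_j)^{m+3/2-\alpha}\big).$$

The other terms not involving $\xi$ are $O(\tau\ell_j^{m-1/2})$, by (6), (12) and Lemma 3. Together with (13), this gives $\Xi=O_P(1)$ such that, for all $j$,

$$p|\tilde\beta_j-\beta_j^*|\le\Xi h^\alpha(\ell_j/h)^{1/4},\qquad|\tilde u_j-\lambda\psi(t_j)|\le\Xi\lambda\ell_j^m(h/\ell_j)^{1/4}.\tag{14}$$

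We now work on the event $\{\Xi\le M_1\}$, and constants may depend on $M_1$. By (B.2), (B.4) and (14), there is $M_2\ge M_0$ such that, whenever $D_j\ge M_2h$,

$$ps_j\tilde\beta_j\ge\frac{D_j^\alpha}{2L}\quad(j\in A),\qquad|\tilde z_j|=\frac{|\tilde u_j|}\lambda\le1-\frac{D_j^m}{2L}\quad(j\notin A).\tag{15}$$

The equality holds because such an inactive $j$ has no neighbor in $A$.

**Step 2: estimates in the layer.** The set $\mathcal L=\{j:D_j\le3M_2h\}$ has $O(ph)$ elements. On $\mathcal L$, (14) gives

$$p|\tilde\beta_j|\lesssim h^\alpha,\qquad|\tilde u_j-\lambda\psi(t_j)|\lesssim h^{\alpha+2m}.$$

For $j\in A$ the second quantity equals $\mu|(\Lambda\tilde\beta)_j|$. So $|(\Lambda\tilde\beta)_j|\lesssim h^{\alpha-2}$ on $A\cap\mathcal L$.

Consider the slopes $p^2(\tilde\beta_{j+1}-\tilde\beta_j)$ on the edges touching one run of $A\cap\mathcal L$. The run has $\asymp ph$ points, so these slopes differ from each other by $O(h^{\alpha-1})$. Their average over the edges inside the run is also $O(h^{\alpha-1})$. Hence every slope in $\mathcal L$ is $O(h^{\alpha-1})$.

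Let $\chi_j=\min\{1,(2-D_j/(M_2h))_+\}$ and $v=\chi\tilde\beta$, with products taken entrywise. The preceding bounds give $\|v\|_1\lesssim h^{\alpha+1}$ and $\|v\|_Q\lesssim\tau$. For any $x$, summation by parts and Lemma 1 give

$$|\langle\chi x,\tilde u-\lambda[\psi]\rangle|+|\langle\chi x,Q\tilde\beta\rangle|\lesssim h^{\alpha+2m+1}\big(p\|x\|_\infty+h^{1/2}\|x\|_\Lambda\big)\lesssim\tau\|x\|_K .$$

Thus $\|\lambda\chi(\tilde z-[\psi])\|_*\lesssim\tau$.

**Step 3: repair.** Deleting $v$ would cost too much in $\|\cdot\|_C$, so we move it into $S$ while preserving its moments. Put $q=\sum_jv(j)\,q_{j,\ell}$, where $v(j)$ is the $j$th entry of $v$, $\ell=M_3h$ and $M_3\ge2M_2$. Then $p\|q\|_\infty\lesssim h^{\alpha+1}/\ell$, with a constant independent of $M_3$. Choose $M_3$ so large that $p\|q\|_\infty\le\ell^\alpha/(2L)$. By (15), $|q|\le|\tilde\beta|$ entrywise. Lemma 4 gives $\|v-q\|_K\lesssim\tau$. Define

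$$\beta^\circ=\tilde\beta-v+q,\qquad z^\circ=(1-\chi)\tilde z+\chi[\psi].$$

Since $\chi$ vanishes on the support of $q$, (15) and (B.4) show that $z^\circ\in\partial\|\beta^\circ\|_1$. The residual is $K(v-q)+\lambda\chi(\tilde z-[\psi])$, of norm $O(\tau)$. With $\Delta=\hat\beta-\tilde\beta$, Proposition 1 yields

$$\|\Delta\|_K\lesssim\tau,\qquad\lambda\sum_{j\notin A,\ D_j\ge2M_2h}D_j^m|\hat\beta_j|\lesssim\tau^2 .\tag{16}$$

**Step 4: signs.** By Lemma 1, $p\|\Delta\|_\infty\lesssim h^\alpha$. By (15), there is $M_4\ge2M_2$ such that $\operatorname{sign}\hat\beta_j=s_j$ for all $j\in A$ with $D_j\ge M_4h$.

Now let $j\notin A$ with $D_j\ge M_4h$. The vector $q_j$ is supported where $\hat z=\tilde z=s$, so $\langle q_j,K\Delta\rangle=0$ by (11). By (12) and (16),

$$|(C\Delta)_j|=|\langle e_j-q_j,C\Delta\rangle-\langle q_j,Q\Delta\rangle|\lesssim\tau D_j^{m-1/2}=\lambda D_j^m(h/D_j)^{1/2}.$$

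Since $u=\tilde u-C\Delta$, there is $M_5\ge M_4$ such that $|u_j|\le\lambda(1-D_j^m/(4L))$ for all $j\notin A$ with $D_j\ge M_5h$.

Finally, suppose that $\hat\beta_j\ne0$ for some $j\notin A$ with $\delta=D_j\ge8M_5h$. Apply Proposition 2(b) with $r=\lfloor p\delta/4\rfloor$ and $\eta\asymp\delta^m$. It gives mass $\gtrsim\lambda\delta^{m+3}/\mu$ within distance $\delta/2$ of $t_j$. By (16),

$$\lambda^2\delta^{2m+3}/\mu\lesssim\tau^2=\lambda^2h .$$

Since $\mu=h^{2m+2}$, this means $\delta\lesssim h$. Hence $W(\hat\beta)\le Mh$ on $\{\Xi\le M_1\}$, for a constant $M$ depending on $M_1$. Letting $M_1\to\infty$ completes the proof. ∎

### A.7. Proof of Theorem 4

Enlarging $\epsilon_n$ if necessary, assume that $\delta=4\epsilon_nh$ satisfies $p\delta\to\infty$. Let $S$ be the given support. On each component $(a,a')$ put $b_0(t)=\pm((t-a)(a'-t))^\alpha$, with the given sign, and put $b_0=0$ elsewhere.

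Take a smooth $\chi$ with values in $[0,1]$ and $|\chi^{(i)}|\lesssim\delta^{-i}$, equal to one on $\{D\le2\delta\}$ and to zero on $\{D\ge3\delta\}$. Put $g=\chi\,(b_0(\cdot-\delta)-b_0)$. By Lemma 4,

$$\sum_jp^{-1}g(t_j)\,q_{j,M\delta}=[\bar g]/p$$

for a smooth $\bar g$ with $|\bar g|\lesssim\delta^\alpha/M$. Fix $M$ large and put $b_1=b_0+g-\bar g$. Then $\{b_1\ne0\}=S+\delta$.

Each of $b_0,b_1$ satisfies (B.2), and also $|b^{(i)}|\lesssim D^{\alpha-i}$ for $i\le k_0$, relative to its own support. A dyadic partition of unity near the endpoints therefore gives

$$|\mathcal Fb(\omega)|\lesssim\sum_{l\ge0}2^{-l(\alpha+1)}\min\big(1,(2^{-l}|\omega|)^{-k_0}\big)\lesssim|\omega|^{-\alpha-1},$$

which implies (B.3). By stationarity, the function $\psi_0$ for $S+\delta$ is a translate of that for $S$. Using its continuity at the ends of $[0,1]$, we see that (B.1) and (B.4) persist with a larger constant. So both functions belong to $\mathcal B(\alpha,L)$ for a fixed large $L$.

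By Lemma 4, the Kullback–Leibler divergence between the two laws of the data is

$$\frac n{2\sigma^2}\big\|[b_1-b_0]/p\big\|_C^2\lesssim n\delta^{2\alpha+2m+1}\to0 .$$

A grid point nearest to $\inf S+\delta/2$ is active under $b_0$ and inactive under $b_1$. It is farther than $\delta/4$ from both boundaries. The events $\{W\le\delta/4\}$ for the two functions are therefore disjoint, and Pinsker's inequality finishes the proof. ∎

### A.8. Proof of Proposition 3

Minimality gives $(\kappa^2-\partial^2)^m\psi=0$ off $\bar S$. Since $\psi\in C^{m-1}$, at each boundary point it equals $\pm1$ and its derivatives of orders $1,\dots,m-1$ vanish. On an unbounded gap, square integrability then gives

$$|\psi|=e^{-\kappa D}\sum_{i<m}\frac{(\kappa D)^i}{i!}=1-\int_0^{\kappa D}\frac{x^{m-1}e^{-x}}{(m-1)!}\,dx ,$$

which has the required margin on $[0,1]$.

On a bounded gap $(a,a')$, $\psi$ lies in the space $V$ of functions $P_1e^{\kappa t}+P_2e^{-\kappa t}$, with polynomials of degree below $m$. By Rolle's theorem, a nonzero element of $V$ has at most $2m-1$ real zeros, counted with multiplicity. Hence there is a unique $\phi\in V$ such that $\phi-1$ vanishes to order $m$ at $a$ and $\phi$ vanishes to order $m$ at $a'$. Let $\check\phi$ be its reflection in the midpoint. Then $\psi=\pm\phi\pm\check\phi$ on the gap.

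We claim that $\phi>0$ on $(a,a')$. Otherwise $E(t)=e^{\kappa(t-a)}\phi(t)$ has $m+1$ zeros in $(a,a']$. Since $E^{(i)}(a)=\kappa^i>0$ for $i<m$, each of $E',\dots,E^{(m-1)}$ also has $m+1$ zeros there. Indeed, Rolle's theorem supplies $m$ of them, and another precedes the first zero of the previous derivative.

Thus $E^{(m)}$ has $m$ zeros. It is $e^{2\kappa t}$ times a polynomial of degree below $m$, so it vanishes identically. Then $E$ is a nonzero polynomial of degree below $m$ with $m+1$ zeros, which is impossible.

It follows that $|\psi|\le\Phi:=\phi+\check\phi$. The nonzero function $\Phi'\in V$ has $m-1$ zeros at each endpoint and one at the midpoint, so it has no others. Hence $1-\Phi$ has no zero in the gap and vanishes to order exactly $m$ at its ends. Multiplying $(\kappa^2-\partial^2)^m(1-\Phi)=\kappa^{2m}$ by $1-\Phi$ and integrating by parts shows that its integral is positive.

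Therefore $(1-\Phi(t))/((t-a)(a'-t))^m$ extends to a positive function on $[a,a']$. It is jointly continuous in $t-a$ and in the length $a'-a\in[1/L,1]$. Compactness gives a uniform lower bound, and (B.4) follows. ∎
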